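\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}

\newcommand{\tr}{\operatorname{tr}}
\newcommand{\dv}{\operatorname{div}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cA}{{\cal A}}
\newcommand{\cL}{{\cal L}}
\newcommand{\cR}{{\cal R}}
\newcommand{\ep}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{The joint density of sparse sets of elements\\
of Wishart and Anti-Wishart matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Let $\Omega=\cA^\dagger\cA$, where $\cA$ is a real or complex $n\times k$
standard Gaussian matrix. We give an explicit approximation to the joint
density of any symmetric set of elements of $\Omega$ with at most $\Delta$
elements in each row. If $n\ge C(\Delta+\log k)$, its relative error is at
most $e^{-cn}$ outside an event of probability $e^{-cn}$, where $C$ and $c$
are absolute constants. Nothing else is assumed about the positions of the
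elements, and $k$ may be exponentially larger than $n$. The linear
dependence on $\Delta$ is optimal, since for $n<\Delta/2$ a density need
not exist. Under the same condition we compute the best mean square
prediction of the missing elements, up to an exponentially small error in
$L^2$.
\end{abstract}

\section{Introduction}

A Gram matrix $\Omega=\cA^\dagger\cA$ records the overlaps of $k$ vectors
in $n$ dimensions. It appears as a sample covariance in statistics, as a
channel matrix in telecommunication, and as a table of similarities between
the nodes of a network. In large systems one usually knows only some of the
overlaps, and their positions are irregular. The object of interest is then
the joint distribution of the recorded elements.

For Gaussian $\cA$ and the complete matrix, this distribution is due to
Wishart \cite{WISHART} when $n\ge k$. In the Anti-Wishart case $n<k$, Janik
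and Nowak \cite{JN} obtained
\begin{equation}
\label{e.jn}
P(\Omega)\propto(\det\Omega_{[n]})^{\frac\beta2(n-k+1)-1}\,
e^{-\frac\beta2\tr\Omega}\prod_{n<l\le m\le k}
\delta\left(\frac{\det\Omega_{[n],lm}}{\det\Omega_{[n]}}\right).
\end{equation}
Here $\beta=1$ for real and $\beta=2$ for complex matrices, $\Omega_{[n]}$
is the leading $n\times n$ block, and $\Omega_{[n],lm}$ is that block
bordered by row $l$ and column $m$. For the real case see also
\cite{UHLIG,YZ,SRIV}. Formula (\ref{e.jn}) gives the density of the first
$n$ rows, and it says what these rows imply about the other elements. Janik
and Nowak left open the treatment of irregularly placed, sparse data.
Whether such data determine $\Omega$ is a question of rigidity theory
\cite{SC}. We are concerned with their probability density, and with the
prediction of the remaining elements.

Closed formulas for the density extend to decomposable (chordal) patterns
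of elements \cite{DL,LM}. The exact results of \cite{ULR} for general graphs
concern a different object, the normalization of a law on sparse precision
matrices. For general patterns, the strongest earlier result known to us is
that of Brennan, Bresler and Huang \cite{BBH}. They consider real
off-diagonal elements placed on the edges of a graph. They prove that these
are close in total variation to independent Gaussians if the graph has
$o(n)$ triangles and $o(n^2)$ four-cycles, two-edge paths and edges, and
satisfies a further condition on stars. They also prove converses under
mild regularity assumptions, so beyond this range the Gaussian density is
in general the wrong answer. For the complete matrix the Gaussian range is
$k^3\ll n$ \cite{JL,BDER,RR}. Ch\'etelat and Wells \cite{CW} went past it
with a sequence of approximations valid for $k^{K+3}\ll n^{K+1}$. Their
analysis starts from Wishart's formula, which has no counterpart for a
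general pattern.

In this paper we determine the density, at typical points and with an
exponentially small relative error, for every pattern with at most $\Delta$
elements per row, provided that $n\ge C(\Delta+\log k)$. For example, each
row may contain $cn$ recorded elements while $k=e^{cn}$. The formula is the
classical Edgeworth series in logarithmic form \cite{MC}, cut off at an
order proportional to $n$. The advantage of expanding the logarithm in high
dimension was pointed out in \cite{SM}. What is new is the error bound,
which holds even when the number of variables is exponentially larger than
the number of samples.

The proof uses the Stein--Haff identity \cite{HAFF} as a recurrence on
families of loops. Solving loop equations by a contraction estimate is a
known method for matrix models and lattice gauge theories \cite{GMS,CHAT}.
We apply it to conditional expectations, and we measure the loops by the
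moments of a second, smaller Wishart matrix.

Section 2 states the result. In section 3 we derive the recurrence
relations and in section 4 we solve them. Section 5 gives the density and
section 6 treats the missing elements. Two technical estimates are proved
in the appendices, which follow the conclusions.

\section{Wishart matrices on a pattern}

Let $\cA$ be an $n\times k$ matrix of independent centered Gaussian
variables, real ($\beta=1$) or circular complex ($\beta=2$), with
$\E|\cA_{sa}|^2=1$. Put
\[
\ep=n^{-1/2},\qquad\theta=2-\beta,\qquad H=\ep(\Omega-n).
\]
A {\em pattern} is a nonzero symmetric $k\times k$ matrix $G$ of zeros and
ones. Ones on the diagonal are allowed. We write $d_a$ for its row sums and
$\Delta=\max_a d_a$. The recorded data are
\[
W=G\circ H,
\]
where $\circ$ is the entrywise product. They lie in the real vector space
$\cL$ of self-adjoint matrices (real if $\beta=1$) which vanish where $G$
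does. On self-adjoint matrices we use the scalar product
$\ip{T}{T'}=\frac\beta2\tr TT'$, with norm $|T|$. Let $\gamma$ be the
standard Gaussian density on $\cL$. A matrix $Y$ with this density has
\begin{equation}
\label{e.cov}
\E\,Y_{ab}Y_{cd}=G_{ab}(\delta_{ad}\delta_{bc}+\theta\delta_{ac}\delta_{bd}).
\end{equation}
For a random array $R$, $\|R\|_2^2$ is the expected sum of the squared
moduli of its entries. The operator norm is $\|\cdot\|$. The letters $C,c$
stand for positive absolute constants whose values may change.

\subsection*{Columns that can be removed exactly}

Let us first recall how far exact elimination goes. Fix a column $v$ and
let $I=\{u\ne v:G_{uv}=1\}$. Given the other columns of $\cA$, the vector
$\omega=(\Omega_{uv})_{u\in I}$ is centered Gaussian, and its covariance is
the block $\Omega_I$. The variable
$\beta(\Omega_{vv}-\omega^\dagger\Omega_I^{+}\omega)$, where $+$ denotes
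the pseudoinverse, is an independent $\chi^2$ variable with
$\beta\max(n-|I|,0)$ degrees of freedom. Both facts follow by splitting
column $v$ along the span of the columns in $I$ and its orthogonal
complement.

If the whole block $\Omega_I$ is recorded, this conditional law depends
only on the data. It therefore splits off as an exact factor, leaving the
pattern with row and column $v$ deleted. For the complete matrix every
column can be removed in turn. This leads to (\ref{e.jn}), with the delta
functions coming from the steps with $|I|\ge n$. For a general pattern the
process stops, often at once, because $\Omega_I$ contains missing elements.
The theorem below may be applied to $G$ itself, or to whatever is left of
$G$ at that point.

\subsection*{The formula}

For small self-adjoint $T$, Gaussian integration gives
\begin{equation}
\label{e.lap}
\E\,e^{\ip TH}=e^{-\frac{\beta}{2\ep}\tr T}\det(1-\ep T)^{-\beta n/2}
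=e^{\frac12|T|^2+S(T)},
\end{equation}
where
\[
S(T)=\sum_{j\ge1}\ep^jS_j(T),\qquad S_j(T)=\frac{\beta}{2(j+2)}\tr T^{j+2}.
\]
For any polynomial $q$ on $\cL$ and any $T\in\cL$ we also have
\begin{equation}
\label{e.herm}
\int e^{\ip Tw}\,\E_Y\,q(w+iY)\,\gamma(w)\,dw=e^{\frac12|T|^2}q(T).
\end{equation}
To see this, shift $w$ by $T$ and note that the Gaussian law of $w+iY$ is
invariant under multiplication by a phase. These two identities suggest the
following definitions. With $Z=w+iY$, define $U_j$ and $M_j$ by the formal
power series
\begin{align}
\label{e.U}
\sum_{j\ge1}\ep^jU_j(w)&=\log\E_Y\,e^{S(Z)},\\
\label{e.M}
\sum_{j\ge0}\ep^jM_j(w)&=
\frac{\E_Y\left[Z(1-\ep Z)^{-1}e^{S(Z)}\right]}{\E_Y\,e^{S(Z)}}.
\end{align}
They are polynomials in $w$ which do not depend on $n$. By the symmetry
$Y\to-Y$, the $U_j$ are real and the $M_j$ are self-adjoint $k\times k$
matrices. In terms of joint cumulants $\kappa$ with respect to $Y$,
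\begin{equation}
\label{e.cum}
U_j(w)=\sum_{r=1}^j\frac1{r!}
\sum_{\substack{j_1+\dots+j_r=j\\ j_1,\dots,j_r\ge1}}
\kappa\big(S_{j_1}(Z),\dots,S_{j_r}(Z)\big).
\end{equation}
Wick's rule turns (\ref{e.cum}) into a finite sum. One draws the traces as
polygons and pairs some of their sides, in such a way that the polygons
become connected. Each pair contributes minus the covariance (\ref{e.cov}),
and each unpaired side contributes an element of $w$. In particular $U_j$
has degree at most $j+2$, and
\[
U_1(w)=\frac\beta6\tr w^3-\frac\beta2\sum_a(d_a+\theta G_{aa})w_{aa}.
\]
If $G$ has zero diagonal and no triangles, then $U_1=0$ and
\[
U_2(w)=\frac\beta8\Big[\tr w^4-\sum_a(4d_a+2\theta)(w^2)_{aa}
+\sum_a(2d_a^2+\theta d_a)\Big].
\]

\medskip
\noindent{\bf Theorem.} {\em There is an absolute constant $C_0$ with the
following property. Let $G$ be any pattern, and let $J\ge0$ be an integer
such that
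\[
\eta:=\sqrt{C_0(\Delta+J)/n}\le1 .
\]
Then $W$ has a density $p$ on $\cL$, and}
\begin{gather}
\label{e.main}
\E\,\Big|\log\frac{p(W)}{\gamma(W)}-\sum_{j=1}^Jn^{-j/2}U_j(W)\Big|
\le k^6\eta^{J+1},\\
\label{e.mean}
\Big\|\,\E[H\,|\,W]-\sum_{j=0}^Jn^{-j/2}M_j(W)\Big\|_2\le k^3\eta^{J+1}.
\end{gather}

\medskip
Suppose that $n\ge C(\Delta+\log k)$ with $C$ large, and take
$J=\lfloor n/(8C_0)\rfloor$. Then $\eta\le1/2$, and both right hand sides
are at most $k^6\,2^{-n/(8C_0)}$, which is exponentially small in $n$. By
Markov's inequality, with probability at least $1-e^{-cn}$,
\begin{equation}
\label{e.final}
p(W)=\gamma(W)\exp\Big(\sum_{j=1}^Jn^{-j/2}U_j(W)\Big)\,(1+\rho),
\qquad|\rho|\le e^{-cn}.
\end{equation}

The condition on $\Delta$ is sharp up to the constant. If every row of $G$
contains $\Delta$ ones, then $\dim\cL\ge\beta k\Delta/2$. Since $W$ is a
polynomial function of $\beta nk$ real variables, it has no density when
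$n<\Delta/2$. The truncation is also necessary: already for $k=1$ and
$w=0$, the series (\ref{e.U}) is Stirling's divergent series.

\section{Recurrence relations for the loops}

For a function $f$ of a self-adjoint matrix $H$, let $\partial f$ be its
gradient with respect to $\ip\cdot\cdot$, extended linearly to complex
valued $f$. Thus
$(\partial H_{cd})_{ab}=\delta_{ad}\delta_{bc}+\theta\delta_{ac}\delta_{bd}$.
Write $\Omega_{ab}=\sum_s\bar\cA_{sa}\cA_{sb}$ and integrate by parts in
$\cA_{sb}$. This gives
$\E[\Omega_{ab}f]=n\delta_{ab}\E f+\ep\,\E(\Omega\,\partial f)_{ab}$, which
is the Stein--Haff identity
\begin{equation}
\label{e.haff}
\E[H_{ab}f]=\E(\partial f)_{ab}+\ep\,\E(H\,\partial f)_{ab}.
\end{equation}

To fix the normalization of the density we shall need to interpolate
between $W$ and a Gaussian matrix. Let $N$ have density $\gamma$ and be
independent of $\cA$. For $0<t\le1$ put
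\[
X=tW+\sqrt{1-t^2}\,N,\qquad V=H-tX,\qquad K_{ab}=1-t^2G_{ab}.
\]
At $t=1$, $X$ is the recorded part of $H$ and $V$ is the missing part.

For a function $f(X,V)$, let $\nabla f$ be the gradient in $X\in\cL$, and
$\nabla'f$ the gradient in $V$. Note that $(\nabla f)_{ab}=0$ unless
$G_{ab}=1$. By the chain rule, the gradient of $f$ in $H$ is
\begin{equation}
\label{e.chain}
\partial f=t\nabla f+K\circ\nabla'f,
\end{equation}
and its gradient in $N$ is $\sqrt{1-t^2}\,(\nabla f-tG\circ\nabla'f)$.
Combining (\ref{e.haff}) with Gaussian integration by parts in $N$, we find
\begin{align}
\label{e.X}
\E[X_{ab}f]&=\E(\nabla f)_{ab}+\ep\,tG_{ab}\,\E(H\,\partial f)_{ab},\\
\label{e.V}
\E[V_{ab}f]&=K_{ab}\,\E(\nabla'f)_{ab}+\ep K_{ab}\,\E(H\,\partial f)_{ab}.
\end{align}
We shall use (\ref{e.V}) to eliminate factors of $V$, and (\ref{e.X}) to
eliminate derivatives of a test function.

\subsection*{Diagrams}

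Let $\phi$ be a test function on $\cL$ with values in the self-adjoint
$k\times k$ matrices. It will be either a polynomial, or smooth with compact
support. We want to expand the two expressions
\begin{equation}
\label{e.start}
F_1(\phi)=\frac\beta2\sum_{a,b}G_{ab}\,\E(\nabla\phi_{ba})_{ab},\qquad
F_2(\phi)=\frac\beta2\sum_{a,b}\E\,H_{ab}\phi_{ba},
\end{equation}
in which $\phi$ is evaluated at $X$. When $\phi$ takes values in $\cL$, we
have $F_1(\phi)=\E\dv\phi(X)$.

A {\em diagram} $\Gamma$ is a disjoint union of oriented cycles, which we
call loops. Loops of length one are allowed, and an isolated vertex counts
as a loop of length zero. We write $l(\Gamma)$ for the number of loops and
$e(\Gamma)$ for the number of edges. The vertices receive labels in
$\{1,\dots,k\}$, not necessarily distinct. An edge whose ends have labels
$a,b$ stands for one of the following:
\begin{itemize}
\item a factor $X_{ab}$ or $V_{ab}$;
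\item the factor $\phi_{ab}(X)$ (there is exactly one such edge);
\item the derivative $(\nabla\,\cdot\,)_{ab}$, applied to the factor $\phi$
(there is at most one such edge).
\end{itemize}
For $\beta=1$ all these are symmetric in $a,b$, so orientations may be
changed freely.

The {\em value} of $\Gamma$ is the sum, over all labelings, of the product
of the factors times a nonrandom weight in $[0,1]$ which depends on the
labeling. We call the ends of the $\phi$ edge the {\em roots}, and we impose
one condition on the weight:
\begin{itemize}
\item[($*$)] There is an auxiliary graph on the vertices, in which every
vertex is connected to a root, such that the weight vanishes unless
$G_{ab}=1$ for the labels $a,b$ of each auxiliary edge.
\end{itemize}
Apart from the factor $\beta/2$, $F_1$ is the expected value of one diagram
with a single loop of length two. Since $H=tX+V$, $F_2$ is the sum of two
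such expected values.

Relations (\ref{e.X}) and (\ref{e.V}) act on a chosen edge $ab$ through
three operations.
\begin{itemize}
\item {\em Contraction} with another edge $cd$ replaces the two edges by
$\delta_{ad}\delta_{bc}$. For $\beta=1$ there is a second contraction,
$\delta_{ac}\delta_{bd}$.
\item {\em Fusion} with another edge $cd$ replaces the two edges by
$H_{ad}\delta_{bc}$. For $\beta=1$ there is a second fusion,
$H_{ac}\delta_{bd}$.
\item {\em Subdivision} introduces a new vertex $x$, and replaces the edge
by $H_{ax}$ followed by a derivative edge $xb$. The weight is multiplied by
$G_{xb}$.
\end{itemize}
A Kronecker symbol means that two vertices are merged. Each new factor $H$
is written as $tX+V$, so a fusion or subdivision produces two diagrams. In
each operation the ends freed by the deleted edges are joined in pairs,
either directly or through new edges. Hence the result is again a union of
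loops, consistently oriented when $\beta=2$. Merging vertices preserves
($*$), and so does subdivision, with $xb$ as a new auxiliary edge.

We now apply (\ref{e.X}) and (\ref{e.V}) for each labeling, with $f$ equal
to the product of the other factors. By (\ref{e.chain}) and the product rule
we obtain two recurrence relations for expected values. In both, the
weights acquire extra factors $t$, $G_{\cdot\cdot}$ or $K_{\cdot\cdot}$,
all of which lie in $[0,1]$.

\medskip
\noindent{\bf Rule 1.} If $\Gamma$ has a derivative edge, solve (\ref{e.X})
for the term in which $\nabla$ acts on $\phi$. Acting on the derivative
edge, this gives
\begin{align*}
\Gamma\;\longrightarrow\;&(\Gamma\text{ with that edge changed to }X)
-\textstyle\sum(\text{contractions with }X\text{ edges})\\
&-\ep\textstyle\sum(\text{fusions with }X\text{ and }V\text{ edges})
-\ep\,(\text{subdivision}).
\end{align*}

\noindent{\bf Rule 2.} If $\Gamma$ has no derivative edge but has a $V$
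edge, apply (\ref{e.V}) to that edge:
\begin{align*}
\Gamma\;\longrightarrow\;&
\textstyle\sum(\text{contractions with other }V\text{ edges})\\
&+\ep\textstyle\sum(\text{fusions with other }X\text{ and }V\text{ edges})
+\ep\,(\text{subdivision}).
\end{align*}

\noindent Neither rule ever produces a second derivative of $\phi$.

\section{Solving the recurrence}

Start from $F_1$ or $F_2$, and call the power of $\ep$ in front of a
diagram its {\em order}. Apply the rules to all diagrams of order at most
$J$ for as long as possible, choosing the $V$ edges in some fixed way. A
step which keeps the order lowers the total number of $V$ edges and
derivative edges. The process therefore terminates.

Each final diagram either has order $J+1$, or has order at most $J$ and
contains only $X$ edges besides $\phi$. Only subdivision increases the
number of edges, so a diagram of order $j$ has
\begin{equation}
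\label{e.edges}
e(\Gamma)\le j+2\le J+3.
\end{equation}

\subsection*{The size of a diagram}

A single step may create a number of terms proportional to $J$, so counting
terms is not enough. We measure them instead by the moments of an auxiliary
Wishart matrix. Put
\[
m=\Delta+2J+6 .
\]
Since $m\le7(\Delta+J)$, taking $C_0$ large makes $\ep\sqrt m$ smaller than
any given absolute constant. Let $\Xi$ be a real $m\times m$ standard
Gaussian matrix, and let $Q=\Xi^T\Xi/\sqrt m$. If the loops of $\Gamma$ have
lengths $\ell_1,\ell_2,\dots$, define
\[
\mu(\Gamma)=\E\prod_i\tr Q^{\ell_i}.
\]
We prove the following bounds in Appendix A. For any chosen edge,
\begin{equation}
\label{e.mu1}
\sum_{\text{contractions }\Gamma'}\mu(\Gamma')\le\mu(\Gamma),\qquad
\sum_{\text{fusions }\Gamma'}\mu(\Gamma')\le\sqrt m\,\mu(\Gamma),
\end{equation}
where a fusion is counted once, before $H$ is split. If $e(\Gamma)\le m$
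and $\Gamma^+$ is obtained by lengthening one loop by one edge, then
\begin{equation}
\label{e.mu2}
\mu(\Gamma^+)\le C_1\sqrt m\,\mu(\Gamma),\qquad
1\le\frac{\mu(\Gamma)}{m^{l(\Gamma)+e(\Gamma)/2}}\le C_1^{e(\Gamma)},
\end{equation}
with an absolute constant $C_1\ge1$.

Let $\lambda=1/(16C_1\sqrt m)$. Assign to a diagram of order $j$ the size
$\lambda^j2^{e(\Gamma)}\mu(\Gamma)$, doubled if it has a derivative edge.
By (\ref{e.mu1}) and (\ref{e.mu2}), Rule 1 replaces a diagram by diagrams
whose total size, relative to the original one, is at most
\[
\frac12+\frac18+\frac{\lambda\sqrt m}2+4C_1\lambda\sqrt m<1 .
\]
For Rule 2 the corresponding ratio is at most
\[
\frac14+\lambda\sqrt m+8C_1\lambda\sqrt m<1 .
\]
The terms are listed in the same order as in the rules, and they include
the factor two from splitting $H$. So the total size never increases.
Initially it is at most $Cm^2$, and therefore
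\begin{equation}
\label{e.total}
\sum_{\text{final }\Gamma\text{ of order }j}\mu(\Gamma)
\le Cm^2(16C_1\sqrt m)^j,\qquad 0\le j\le J+1 .
\end{equation}

\subsection*{From sizes to mean squares}

Consider first a {\em closed} diagram. By this we mean one with only $X$
and $V$ edges, whose weight satisfies ($*$) for some set of at most two
roots. We claim that
\begin{equation}
\label{e.closed}
|\E(\text{value of }\Gamma)|\le k^2\,3^{e(\Gamma)}\mu(\Gamma).
\end{equation}
If there are no edges, the diagram has $l(\Gamma)$ vertices. By ($*$), at
most $k^2\Delta^{l(\Gamma)}$ labelings contribute, while
$\mu(\Gamma)=m^{l(\Gamma)}$. This proves the claim for $e(\Gamma)=0$.
Otherwise apply (\ref{e.X}) or (\ref{e.V}) to any edge. As $\phi$ is
absent, only contractions and fusions occur. Induction and (\ref{e.mu1})
bound the result by
\[
k^2\big(3^{e(\Gamma)-2}+2\ep\sqrt m\;3^{e(\Gamma)-1}\big)\mu(\Gamma),
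\]
and (\ref{e.closed}) follows because $\ep\sqrt m\le1$.

The value of a final diagram $\Gamma$ has one of the forms
\begin{equation}
\label{e.forms}
\sum_{a,b}R_{ab}\,\phi_{ba},\qquad
\sum_{a,b,c,d}R_{ab,cd}\,(\nabla\phi_{ba})_{cd},
\end{equation}
where the array $R$ is polynomial in $X$ and $V$. The sum of the squared
moduli of the entries of $R$ is the value of a closed diagram $\hat\Gamma$.
To construct it, take $\Gamma$ and a copy with reversed orientation, and
contract the two $\phi$ edges with each other. If there are derivative
edges, contract them with each other as well. The roots of the two copies
are merged, so ($*$) holds with at most two roots.

The first contraction joins two loops into one. The second, if present,
adds at most one loop. Each deletes two edges. Writing $l=l(\Gamma)$ and
$e=e(\Gamma)$, we have in both cases
\[
l(\hat\Gamma)+e(\hat\Gamma)/2\le2l+e-2,\qquad e(\hat\Gamma)\le2e\le m .
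\]
Hence (\ref{e.closed}) and (\ref{e.mu2}) give
\begin{equation}
\label{e.R}
\|R\|_2\le k(3C_1)^e\,m^{l+e/2-1}\le k(3C_1)^e\mu(\Gamma)/m .
\end{equation}

The second form in (\ref{e.forms}) occurs only at order $J+1$. For it we
use an estimate proved in Appendix B. If $g$ is a polynomial of degree at
most $J+3$ in $X,V$, and $\psi$ is a smooth scalar function with compact
support, then uniformly in $t$,
\begin{equation}
\label{e.ibp}
\big|\E[g\,(\nabla\psi)_{cd}(X)]\big|\le C^{J+1}\|g\|_2\,\|\psi(X)\|_2 .
\end{equation}
Summing over the indices with the Cauchy--Schwarz inequality, we see that
either form in (\ref{e.forms}) has expectation at most
$C^{J+1}k\|R\|_2\|\phi(X)\|_2$ in modulus.

We can now collect the terms. Put $\zeta=C_2\ep\sqrt m$, where $C_2$ is a
large absolute constant, and take $C_0$ so large that $\zeta\le1$. For
$F=F_1$ and for $F=F_2$ we have obtained an identity
\begin{equation}
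\label{e.sol}
F(\phi)=\sum_{j=0}^J\ep^j\,\E\ip{A_j(X)}{\phi(X)}+\ep^{J+1}\cR(\phi).
\end{equation}
Here the $A_j$ are matrix valued polynomials, and $\cR(\phi)$ is the
expected value of a finite combination of diagrams. By (\ref{e.edges}),
(\ref{e.total}) and (\ref{e.R}),
\begin{equation}
\label{e.bounds}
\ep^j\|A_j(X)\|_2\le Ckm\,\zeta^j,\qquad
\ep^{J+1}|\cR(\phi)|\le Ck^2m\,\zeta^{J+1}\|\phi(X)\|_2,
\end{equation}
the second bound being for compactly supported $\phi$.

Three remarks will be used below. First, on taking real parts in
(\ref{e.sol}) we may assume that $A_j$ is self-adjoint. For $F_1$ we only
use $\phi$ with values in $\cL$, and we project $A_j$ onto $\cL$. Second,
the first step of the expansion of $F_1$ produces only the term $A_0(x)=x$
and a subdivision whose weight contains a factor $t$. So for $F_1$ the
bounds (\ref{e.bounds}) on $\cR$, and on $A_j$ with $j\ge1$, hold with an
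extra factor $t$. Third, the diagrams and the polynomials $A_j$ do not
depend on $n$, and the identity (\ref{e.sol}) itself holds for every
$n\ge1$.

\section{Probability density of the recorded elements}

Appendix B shows that the polynomial map $\cA\mapsto W$ has a surjective
differential almost everywhere. Hence $W$ has a density $p$. For $t<1$ the
density $p_t$ of $X$ is a Gaussian convolution. It is smooth and positive,
and $\nabla\log p_t$ grows at most linearly, which justifies the
integrations by parts below. We put $r_t=p_t/\gamma$.

\subsection*{The gradient}

Define polynomials $U_{j,t}$ by the formal series
\[
U_t(x)=\sum_{j\ge1}\ep^jU_{j,t}(x)=\log\E_Y\,e^{S(t(x+iY))}.
\]
Then $U_{j,1}=U_j$ and $U_{j,0}=0$. By (\ref{e.lap}), every joint moment of
$X$ and $V$ is a polynomial in $\ep$, and the Laplace transform of $X$ is
$\exp(\frac12|T|^2+S(tT))$. Comparing Taylor coefficients in $T$ with
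(\ref{e.herm}), we get for every polynomial $\psi$
\begin{equation}
\label{e.formal}
\E\,\psi(X)=\int\psi\,e^{U_t}\gamma\,dx
\qquad\text{as power series in }\ep .
\end{equation}

Let $\phi$ be a polynomial with values in $\cL$. Both sides of
(\ref{e.sol}) for $F_1$ are polynomials in $\ep$. They agree at
$\ep=n^{-1/2}$ for all $n$, so they agree identically. Apply
(\ref{e.formal}) to them, and integrate $\dv\phi$ by parts coefficient by
coefficient. The result is
\[
\int\Big\langle x-\nabla U_t-\sum_{j=0}^J\ep^jA_j\,,\,\phi\Big\rangle\,
e^{U_t}\gamma\,dx\equiv0\pmod{\ep^{J+1}} .
\]
Suppose that the first argument of the scalar product had a nonzero
coefficient of order at most $J$. Since $e^{U_t}=1+O(\ep)$, the lowest such
coefficient would be a polynomial orthogonal under $\gamma$ to all
polynomials, which is impossible. Therefore
\[
A_j=-\nabla U_{j,t},\qquad1\le j\le J .
\]

We return to the given value of $n$ and write
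\[
u_t=\sum_{j=1}^J\ep^jU_{j,t},\qquad f_t=\log r_t-u_t .
\]
For compactly supported $\phi$ we have
$F_1(\phi)=\E\ip{X-\nabla\log r_t(X)}{\phi(X)}$. Thus (\ref{e.sol}) says
that $\E\ip{\nabla f_t(X)}{\phi(X)}=-\ep^{J+1}\cR(\phi)$. Such $\phi$ are
dense in $L^2(p_t)$, so (\ref{e.bounds}) yields
\begin{equation}
\label{e.grad}
\|\nabla f_t(X)\|_2\le Ctk^2m\,\zeta^{J+1},\qquad
\ep^j\|\nabla U_{j,t}(X)\|_2\le Ctkm\,\zeta^j .
\end{equation}

\subsection*{The fluctuation}

For a smooth function $h$ of a standard Gaussian vector one has
$\E|h-\E h|\le\sqrt{\pi/2}\;\E|\nabla h|$ \cite{PISIER}. We apply this to
$f_t(X)$ as a function of $(\cA,N)$. The differential of the map
$(\cA,N)\mapsto X$ has norm at most $C(1+\ep\|\cA\|)$, and
$\ep^2\E\|\cA\|^2\le k$. The Cauchy--Schwarz inequality and (\ref{e.grad})
give
\begin{equation}
\label{e.fluct}
\E|f_t(X)-\E f_t(X)|\le Ck^{5/2}m\,\zeta^{J+1}.
\end{equation}

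\subsection*{The normalization}

It remains to bound the constant $\E f_t(X)$, and this is the purpose of
the parameter $t$. Let ${\sf L}=\dv\nabla-\ip x\nabla$ be the
Ornstein--Uhlenbeck generator on $\cL$. The law of $X$ is that of the
Ornstein--Uhlenbeck process started at $W$, at time $-\log t$. Hence, for a
fixed polynomial $\psi$,
\[
t\frac d{dt}\E\,\psi(X)=-\E\,{\sf L}\psi(X)
=\E\ip{\nabla\log r_t}{\nabla\psi},
\]
and de Bruijn's identity \cite{BGL} reads
\[
t\frac d{dt}\E\log r_t(X)=\E|\nabla\log r_t|^2 .
\]
Here and below the gradients are evaluated at $X$.

If $q$ is homogeneous of degree $d$, then $\E_Yq(x+iY)$ is a Hermite
polynomial, on which ${\sf L}$ acts as $-d$. It follows that
$t\,\partial_te^{U_t}=-{\sf L}e^{U_t}$ as formal series, that is,
\[
t\,\partial_tU_{j,t}=-{\sf L}U_{j,t}
-\sum_{i=1}^{j-1}\ip{\nabla U_{i,t}}{\nabla U_{j-i,t}} .
\]
Consequently
\[
t\frac d{dt}\E\,u_t(X)=2\,\E\ip{\nabla\log r_t}{\nabla u_t}
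-\sum_{i+j\le J}\ep^{i+j}\,\E\ip{\nabla U_{i,t}}{\nabla U_{j,t}} .
\]
We subtract this from de Bruijn's identity and complete the square:
\[
t\frac d{dt}\E f_t(X)=\E|\nabla f_t|^2
-\sum_{\substack{i,j\le J\\ i+j>J}}
\ep^{i+j}\,\E\ip{\nabla U_{i,t}}{\nabla U_{j,t}} .
\]
By (\ref{e.grad}) and $\zeta\le1$, the right hand side has modulus at most
$Ct^2k^4m^2(J+1)^2\zeta^{J+1}$.

As $t\to0$ we have $\E u_t(X)\to0$. The relative entropy $\E\log r_t(X)$
also tends to zero, since by convexity it lies between $0$ and
$-\frac12\dim\cL\cdot\log(1-t^2)$. Integrating from $0$ to $t$ and adding
(\ref{e.fluct}), we arrive at
\[
\int|f_t|\,p_t\,dx\le Ck^4m^2(J+1)^2\zeta^{J+1},\qquad0<t<1 .
\]
We have $m\le7k(J+1)$, $\zeta^2\le7C_2^2(\Delta+J)/n$ and
$(J+1)^4\le C^{J+1}$. So the right hand side is at most $k^6\eta^{J+1}$ once
$C_0$ is large enough.

Finally, $p_t\to p$ in $L^1$ as $t\to1$, and hence almost everywhere along
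a subsequence. Fatou's lemma on the set $\{p>0\}$ gives (\ref{e.main}).

\section{Prediction of the missing elements}

We now take $t=1$, so that $X=W$, and use $F_2$. Take the gradient of
(\ref{e.lap}) in the space of all self-adjoint matrices, and then restrict
$T$ to $\cL$:
\[
\E\big[He^{\ip TW}\big]=T(1-\ep T)^{-1}e^{\frac12|T|^2+S(T)} .
\]
By (\ref{e.herm}), (\ref{e.U}) and (\ref{e.M}), for polynomial $\phi$ this
gives the identity of power series
\[
F_2(\phi)=\int\Big\langle\sum_{j\ge0}\ep^jM_j\,,\,\phi\Big\rangle
\exp\Big(\sum_{j\ge1}\ep^jU_j\Big)\gamma\,dw .
\]
Compare it with (\ref{e.sol}), using (\ref{e.formal}) and the lowest
coefficient argument of section 5. We find $A_j=M_j$ for $j\le J$. For
compactly supported $\phi$, (\ref{e.sol}) therefore becomes
\[
\E\Big\langle\E[H\,|\,W]-\sum_{j=0}^J\ep^jM_j(W)\,,\,\phi(W)\Big\rangle
=\ep^{J+1}\cR(\phi).
\]
By duality and (\ref{e.bounds}), the left hand side of (\ref{e.mean}) is at
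most $Ck^2m\zeta^{J+1}\le k^3\eta^{J+1}$. This completes the proof of the
theorem.

The first terms are $M_0(w)=w$ and
\[
M_1(w)_{ab}=(1-G_{ab})\big((w^2)_{ab}-d_a\delta_{ab}\big).
\]
Thus the prediction of a missing element begins with a sum over the
recorded paths of length two between its indices. In (\ref{e.jn}) the data
fix the missing elements exactly. In our range these elements remain
random, and (\ref{e.mean}) computes the function of the data which is
closest to them in mean square.

\section{Conclusions}

The exact Wishart and Anti-Wishart formulas depend on the regular placement
of the recorded elements. We have shown that, when $n\ge C(\Delta+\log k)$,
any placement can be treated at the price of an exponentially small error.
Formula (\ref{e.final}) gives the density at typical points, and
(\ref{e.mean}) gives the conditional mean of the missing elements. Since
(\ref{e.main}) is a bound in $L^1$, it also expresses the joint entropy of
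the data through Wishart moments, to the same accuracy. Columns which can be
removed exactly, as in section 2, do not count towards $\Delta$ or $k$ in
the computation of the density. Formula (\ref{e.jn}) is the case in which
nothing remains after their removal.

We have not optimized $C_0$ or the powers of $k$. In particular, the case
$J=0$ of (\ref{e.main}) does not recover the Gaussian thresholds of
\cite{BBH}. We also make no claim about the density at atypical points. Two
natural questions remain: how small the ratio $n/\Delta$ can be, and what
happens when the rows of $\cA$ have a general covariance matrix.

\appendix

\section*{Appendix A -- Proof of (\ref{e.mu1}) and (\ref{e.mu2})}

Identity (\ref{e.haff}), with $\beta=1$, $n=k=m$ and $Q=H+\sqrt m$, becomes
\[
\E[Q_{ab}f]=\sqrt m\,\delta_{ab}\,\E f+m^{-1/2}\,\E(Q\,\partial f)_{ab}.
\]
Write $\mu(\Gamma)$ as a sum over labels in $\{1,\dots,m\}$, with a factor
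$Q$ on every edge. Applying the identity to the chosen edge gives
\begin{equation}
\label{e.aux}
\mu(\Gamma)=\sqrt m\,\mu(\Gamma^-)
+m^{-1/2}\sum_{\text{fusions }\Gamma'}\mu(\Gamma').
\end{equation}
Here $\Gamma^-$ is $\Gamma$ with that edge shrunk to a point. The sum runs
over both fusions with every other edge, so it includes all the fusions
used in the text, for either value of $\beta$.

All terms in (\ref{e.aux}) are nonnegative, because $Q\ge0$. This proves
the second inequality in (\ref{e.mu1}), and also
\begin{equation}
\label{e.shrink}
\mu(\Gamma^-)\le m^{-1/2}\mu(\Gamma).
\end{equation}
Each contraction is obtained from the corresponding fusion by shrinking the
new edge. So (\ref{e.shrink}) gives the first inequality in (\ref{e.mu1}).
Shrinking all the edges one by one gives $\mu(\Gamma)\ge m^{l+e/2}$, where
$l=l(\Gamma)$ and $e=e(\Gamma)$.

Next, let $\xi=\|Q\|/\sqrt m=\|\Xi\|^2/m$. The bound
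$\Pr(\|\Xi\|\ge2\sqrt m+s)\le e^{-s^2/2}$ for $s\ge0$ \cite{DS} gives
$\Pr(\xi\ge x)\le e^{-mx/8}$ for $x\ge16$. For a large absolute integer $L$
and $e\le m$ it follows that
\[
\E[\xi^{e+1};\,\xi>L]\le\sum_{i\ge L}\big((i+1)^2e^{-i/8}\big)^m\le1 .
\]
On the event $\xi\le L$ we use $\tr Q^{\ell+1}\le\|Q\|\tr Q^\ell$ for the
lengthened loop. On its complement we use $\tr Q^\ell\le m\|Q\|^\ell$ for
every loop. Together these give
\[
\mu(\Gamma^+)\le L\sqrt m\,\mu(\Gamma)+m^{l+(e+1)/2}
\le(L+1)\sqrt m\,\mu(\Gamma).
\]
This is the first inequality in (\ref{e.mu2}), with $C_1=L+1$. The
remaining upper bound follows by building $\Gamma$ edge by edge from $l$
loops of length zero.

\section*{Appendix B -- Proof of (\ref{e.ibp})}

We use the integration by parts of Malliavin calculus. We may assume that
$G_{cd}=1$. Then $(\nabla\psi)_{cd}$ is a combination, with bounded
coefficients, of at most two directional derivatives $\partial_T\psi$,
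where $T\in\cL$ is a unit vector supported on the positions $cd$ and $dc$.
Fix such a $T$. We construct a vector field $v$ in the Gaussian variables
along which $X$ has derivative $T$.

If $t^2\le1/2$, we move $N$ alone, with the constant velocity
$v=T/\sqrt{1-t^2}$.

If $t^2>1/2$, we move column $d$ of $\cA$ alone. Let $B$ be the matrix
formed by column $d$ and the columns $a$ with $G_{ad}=1$. It has at most
$\Delta+1\le n/2$ columns. Let $z$ be the vector indexed by these columns,
with $z_a=T_{ad}$ for $a\ne d$ and $z_d=T_{dd}/2$. Put
\[
v=t^{-1}\sqrt n\,B(B^\dagger B)^{-1}z .
\]
Then $B^\dagger v=t^{-1}\sqrt n\,z$, so the derivative of $tW$ along $v$ is
exactly $T$. Since such $T$ span $\cL$, this also shows that the
differential of $\cA\mapsto W$ is onto almost everywhere.

Let $\sigma$ be the smallest singular value of $B$. The matrix
$B(B^\dagger B)^{-1}$ has norm $1/\sigma$, and its differential has norm at
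most $C/\sigma^2$. Let $Dv$ be the Jacobian matrix of $v$ with respect to
the moving column. Its size is $\beta n\times\beta n$, and therefore
\[
|v|\le C\sqrt n/\sigma,\qquad\|Dv\|_{HS}\le Cn/\sigma^2 .
\]
A real or complex standard Gaussian matrix with $n$ rows and at most $n/2$
columns satisfies $\Pr(\sigma\le x\sqrt n)\le(Cx)^{n/2}$ for all $x>0$
\cite{CD}. As $n\ge C_0$, in both ranges of $t$ we obtain
\[
\E|v|^4+\E\|Dv\|_{HS}^4\le C .
\]
When the other columns are fixed, $v$ is smooth outside a linear subspace
of codimension at least $n/2$. Hence $gv$ belongs to the Gaussian Sobolev
space $W^{1,2}$ of the moving variables.

For a vector field $y$ in this space, the Gaussian divergence $\delta(y)$
satisfies \cite{NUALART}
\[
\E\,\partial_yh=\E[h\,\delta(y)],\qquad
\E|\delta(y)|^2\le C\big(\E|y|^2+\E\|Dy\|_{HS}^2\big)
\]
for $h\in W^{1,2}$. We apply this conditionally on the variables that do not
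move, with $y=gv$ and $h=\psi(X)$. By the Cauchy--Schwarz inequality,
\[
\big|\E[g\,\partial_T\psi(X)]\big|
\le C\big(\E|g|^4+\E|Dg|^4\big)^{1/4}\,\|\psi(X)\|_2 .
\]
In the Gaussian variables $(\cA,N)$, the polynomial $g$ has degree at most
$s=2(J+3)$. Its Hermite expansion gives $\E|Dg|^2\le Cs\,\E|g|^2$. By
hypercontractivity \cite{NUALART}, the $L^4$ norm of a scalar or vector
valued Gaussian polynomial of degree at most $s$ is at most $C^s$ times its
$L^2$ norm. These two facts turn the last display into (\ref{e.ibp}).

\end{document}
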